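# $C^{1,1}$ functions and second differences: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

La Torre and Rocca showed that a function on an open subset of $\mathbb{R}^n$, bounded near a point, is of class $C^{1,1}$ at that point exactly when its second directional divided differences are bounded nearby. We give a short, self-contained proof, which consists of one comparison with a parabola and one telescoping sum. It uses no integration, convex analysis or Taylor estimate. Only the coordinate directions and the diagonals of the coordinate planes are needed. For a locally bounded function on an open convex set, the same argument, applied in all directions, gives the best Lipschitz constant of the gradient.

**Keywords:** Second differences, $C^{1,1}$ functions, midpoint convexity, Lipschitz gradient

## 1 Introduction

Functions with a locally Lipschitz gradient are a standard setting for second order optimization without second derivatives; see [5]. La Torre and Rocca [9, Theorem 2.1] characterized them, among locally bounded functions, by a condition on values alone. Their proof combines a dyadic estimate, mollification and the extraction of subsequences. In one variable the result is a case of Marchaud's theorem [10], which is extended to Banach spaces in [6] by means of a converse Taylor theorem.

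The shortest earlier route known to us passes through semiconvexity (see [4], and [8] for the history). Given one bound $M$ for all directions, it has three stages.

1. The functions $\frac M2\|x\|^2\pm f$ are midpoint convex and locally bounded, hence continuous and convex by the Bernstein–Doetsch theorem [2].
2. Their supporting hyperplanes give the differentiability of $f$ and a Taylor estimate [8, Lemma 2.4 and Corollary 2.5].
3. Several instances of that estimate are combined to bound the increment of the gradient ([8, Theorem 3.1], [1, Theorem 4.1], [12, Lemma 2.1]).

The proof below needs none of these intermediate results. We obtain the partial derivatives one line at a time, and then read their Lipschitz property directly from an identity between values of $f$. Continuity in several variables, linearity of the directional derivative and a remainder estimate never have to be established along the way. As a consequence, the argument also works when only finitely many directions are controlled.

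The devices are classical. Comparison with a parabola goes back to Schwarz [11]. Reflecting the nearer endpoint of an interval is familiar from midpoint convexity and from Whitney's inequality for second differences [13]. Identity (3) below is a simple case of the reduction of mixed differences to pure ones (see [7], and [3] for derivatives). The parallelogram law and the subdivision of a segment also occur in [8] and [12], where they are applied to Taylor estimates. What this note contributes is the shorter argument, and no priority is claimed for the statements.

The rest of this section proves the two lemmas that we need.

### 1.1 Second differences on a line

Throughout, $\Omega\subset\mathbb{R}^n$ is open, $f:\Omega\to\mathbb{R}$, $S^1$ is the Euclidean unit sphere of $\mathbb{R}^n$, and $e_1,\dots,e_n$ is the standard basis. As in [9], we write

$$\delta_2^d f(x;h)=f(x+2hd)-2f(x+hd)+f(x),\qquad f'(x;d)=\lim_{h\to0}\frac{f(x+hd)-f(x)}{h}.$$

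**Definition 1.1.** *Let $Q\subset\Omega$ be open and convex, and let $M\ge0$. A vector $d\in\mathbb{R}^n$ is $M$-admissible on $Q$ if*

$$|\delta_2^d f(x;h)|\le M\|d\|^2h^2\qquad\text{whenever } x,\ x+2hd\in Q. \tag{1}$$

The zero vector is $M$-admissible, and so is every multiple of an $M$-admissible vector.

**Lemma 1.1.** *Let $g$ be a bounded real function on an open interval $I\ni0$, and suppose that*

$$|g(r+h)-2g(r)+g(r-h)|\le Mh^2\qquad\text{whenever } r\pm h\in I.$$

*Then $g'(0)$ exists.*

*Proof.* Put $q(t)=(g(t)-g(0))/t$. By Cauchy's criterion, it is enough to show that for distinct $s,t\in I\setminus\{0\}$ the number

$$\lambda=\frac{q(t)-q(s)}{t-s}$$

satisfies $2|\lambda|\le M$. Suppose not. Replacing $g$ by $-g$ if necessary, we have $2\lambda<-M$. The function

$$p(r)=g(r)-g(0)-q(s)\,r-\lambda r(r-s)$$

vanishes at $0$, $s$ and $t$. Call these points $a<c<b$. For $h\neq0$ and $r\pm h\in I$,

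$$p(r+h)-2p(r)+p(r-h)\ge(-M-2\lambda)h^2>0.$$

Let $S=\sup_{[a,b]}p$, which is finite. Given $r\in(a,b)$, take $h=\min\{r-a,\,b-r\}$. Both points $r\pm h$ lie in $[a,b]$, and one of them is an endpoint, where $p$ vanishes. Hence

$$2p(r)<p(r+h)+p(r-h)\le S. \tag{2}$$

The choice $r=c$ gives $S>0$. But then (2) and $p(a)=p(b)=0$ give $S\le S/2$, a contradiction. □

### 1.2 Second differences on a parallelogram

The two diagonals of a parallelogram have the same midpoint. When the second differences along them are subtracted, the value at that point cancels:

$$\big[f(z+hv+hu)-f(z+hv)\big]-\big[f(z+hu)-f(z)\big]=\delta_2^{(u+v)/2}f(z;h)-\delta_2^{(u-v)/2}f(z+hv;h). \tag{3}$$

**Lemma 1.2.** *Let $Q\subset\Omega$ be open and convex, and let $u,v\in S^1$ be such that $u+v$ and $u-v$ are $M$-admissible on $Q$. If $x$ and $y=x+\ell v$ belong to $Q$, and $f'(x;u)$ and $f'(y;u)$ exist, then*

$$|f'(y;u)-f'(x;u)|\le M|\ell|.$$

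*Proof.* Assume $\ell\ne0$ and put $h=\ell/N$. For every large integer $N$, the parallelogram with vertices $x$, $y$, $y+hu$, $x+hu$ lies in $Q$. Write (3) at the points $z=x+khv$, $k=0,\dots,N-1$. By (1), each right-hand side has absolute value at most

$$\tfrac14M\big(\|u+v\|^2+\|u-v\|^2\big)h^2=Mh^2.$$

The left-hand sides telescope, so

$$\Big|\big[f(y+hu)-f(y)\big]-\big[f(x+hu)-f(x)\big]\Big|\le NMh^2=M|\ell|\,|h|.$$

Divide by $|h|$ and let $N\to\infty$. □

## 2 The main results

**Definition 2.1.** *We say that $f$ is of class $C^{1,1}$ at $x_0\in\Omega$ if $\partial_1f,\dots,\partial_nf$ exist and are Lipschitz on some neighborhood of $x_0$.*

Let $D\subset S^1$ be the finite set obtained by normalizing the nonzero vectors $e_i\pm e_j$, $1\le i,j\le n$. The case $i=j$ shows that $D$ contains every $e_i$.

The condition in [9, Theorem 2.1] can be read with a bound that is independent of the direction, or with one that depends on it. Both readings follow from (b) below and imply (c), so the next theorem contains both.

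**Theorem 2.1.** *Let $f$ be bounded on a neighborhood of $x_0\in\Omega$. The following are equivalent.*

*(a) $f$ is of class $C^{1,1}$ at $x_0$.*

*(b) There are neighborhoods $U$ of $x_0$ and $V$ of $0\in\mathbb{R}$ such that $\delta_2^df(x;h)/h^2$ is bounded for $(x,h,d)\in U\times(V\setminus\{0\})\times S^1$.*

*(c) For each $d\in D$ there are neighborhoods $U_d$ of $x_0$ and $V_d$ of $0\in\mathbb{R}$ such that $\delta_2^df(x;h)/h^2$ is bounded on $U_d\times(V_d\setminus\{0\})$.*

*Proof.* Clearly (b) implies (c).

i) Sufficiency: (c) implies (a). Since $D$ is finite, we can choose a constant $M$ and a small cube $Q=x_0+(-\rho,\rho)^n\subset\Omega$ such that $f$ is bounded on $Q$ and all the vectors $e_i\pm e_j$ are $M$-admissible on $Q$.

For $x\in Q$, Lemma 1.1 applied to $t\mapsto f(x+te_i)$ shows that $\partial_if(x)$ exists. Lemma 1.2 with $u=e_i$ and $v=e_j$ shows that $\partial_if$ is $M$-Lipschitz in the $j$-th variable on $Q$. Changing one coordinate at a time, we get

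$$|\partial_if(y)-\partial_if(x)|\le M\sum_{j=1}^n|y_j-x_j|\le M\sqrt n\,\|y-x\|,\qquad x,y\in Q.$$

ii) Necessity: (a) implies (b). This is the usual mean value argument, as in [9]. The partial derivatives are Lipschitz near $x_0$, so on some ball $B(x_0,3\rho)$ the function $f$ is differentiable and $\nabla f$ is Lipschitz, say with constant $L$. Let $x\in B(x_0,\rho)$, $|h|<\rho$ and $d\in S^1$. The mean value theorem for $t\mapsto f(x+td+hd)-f(x+td)$, between $0$ and $h$, provides $\xi\in[x,x+hd]$ with

$$|\delta_2^df(x;h)|=\big|h\,\langle\nabla f(\xi+hd)-\nabla f(\xi),d\rangle\big|\le Lh^2. \tag{4}$$

This proves (b). □

**Corollary 2.1.** *Theorem 2.1 remains true with the central difference $f(x+hd)-2f(x)+f(x-hd)$ in place of $\delta_2^df(x;h)$.*

*Proof.* The central difference equals $\delta_2^df(x-hd;h)$, so it suffices to shrink the neighborhoods. □

**Remark 2.1.** *Boundedness of $f$ is used only in Lemma 1.1, to make $S$ finite. It cannot be dropped, since all second differences of a discontinuous additive function on $\mathbb{R}$ vanish.*

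**Remark 2.2.** *The coordinate directions alone do not suffice in (c). A classical example is $f(x_1,x_2)=x_1x_2\log(x_1^2+x_2^2)$, with $f(0)=0$. This function vanishes on the axes, and $\partial_1^2f$ and $\partial_2^2f$ are bounded on $\mathbb{R}^2\setminus\{0\}$. Its second divided differences in the directions $e_1$ and $e_2$ are therefore bounded. However, $\partial_1f(0,x_2)=x_2\log x_2^2$ is not Lipschitz near $0$.*

## 3 The Lipschitz constant of the gradient

Step sizes in gradient methods depend on the Lipschitz constant of $\nabla f$ (see [1]), so it is useful to express this constant through values of $f$. The following result is known in the language of semiconvexity [8, Theorem 3.1]. Here it comes at no further cost, because Lemma 1.2 preserves the constant $M$.

**Theorem 3.1.** *Let $\Omega$ be open and convex, let $f$ be locally bounded on $\Omega$, and let $M\ge0$. Then $f$ is differentiable with $M$-Lipschitz gradient on $\Omega$ if and only if*

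$$|\delta_2^df(x;h)|\le Mh^2\qquad\text{whenever } d\in S^1 \text{ and } x,\ x+2hd\in\Omega.$$

*Proof.* i) Sufficiency. By Theorem 2.1, $f$ has continuous partial derivatives, so it is differentiable. Every vector is $M$-admissible on $\Omega$. For distinct $x,y\in\Omega$, Lemma 1.2 with $v=(y-x)/\|y-x\|$ gives

$$|\langle\nabla f(y)-\nabla f(x),u\rangle|\le M\|y-x\|\qquad\text{for all } u\in S^1.$$

Now take the supremum over $u$.

ii) Necessity. By convexity of $\Omega$, the computation (4) applies with $L=M$. □
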